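# Second-order stationarity with a Hölder continuous Hessian: the optimal exponent is of order $\min\{\sqrt n,1/\nu\}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of finding an $(\epsilon_g,\epsilon_H)$-second-order stationary point of a nonconvex function of $n$ variables whose Hessian is bounded and $\nu$-Hölder continuous. The best known bounds, attained by Newton-CG methods, grow like $\epsilon_H^{-(2+\nu)/\nu}$, and this exponent is unbounded as $\nu\downarrow0$. We first give a randomized method whose exponent is below $\sqrt{2n}+1/2$ for every $\nu>0$ and which does not need the Hölder parameters. We then show that the square root cannot be improved: the optimal randomized exponent is $\Theta(\min\{\sqrt n,1/\nu\})$. Finally, we show that randomization is essential, since the optimal deterministic exponent is $\Theta(\min\{n,1/\nu\})$.

## 1 Introduction

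This paper concerns the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ may be nonconvex and $\nabla^2f$ is Hölder continuous with exponent $\nu$ and modulus $H_\nu$. We seek an $(\epsilon_g,\epsilon_H)$-second-order stationary point (SOSP), that is, a point $x$ with
$$\|\nabla f(x)\|\le\epsilon_g,\qquad\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_H .$$

For $\nu=1$, cubic regularization [17] finds such a point in $\mathcal O(\epsilon_g^{-3/2}+\epsilon_H^{-3})$ iterations. For general $\nu$, He, Huang and Lu [9], building on [19], gave Newton-CG methods, one of them parameter-free, that take
$$\mathcal O\big(H_\nu^{1/(1+\nu)}\epsilon_g^{-(2+\nu)/(1+\nu)}+H_\nu^{2/\nu}\epsilon_H^{-(2+\nu)/\nu}\big)\tag{2}$$
iterations. The same exponents hold for adaptive regularization [6]. The recent Newton-CG methods of [23] keep the first term and add fast local convergence.

The two terms in (2) react very differently to a rough Hessian. The exponent of $1/\epsilon_g$ never exceeds $2$. The exponent of $1/\epsilon_H$ is already $9$ for the roughest test problems in [9], where $\nu=1/4$, and it tends to infinity as $\nu\downarrow0$. This suggests a question: *for a problem with a given number of variables, how large must this exponent be?*

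Existing lower bounds do not answer it. Those in [2, 5] let the dimension grow as the tolerance decreases, and the examples in [6] apply to particular families of methods. Work on query complexity in fixed dimension [4, 10, 18, 20, 21, 24] treats first-order stationarity. There, gradient descent has the optimal randomized exponent as soon as $n\ge6$ [18]. For second-order points, PLS-completeness is proved in [11], and hardness for deterministic methods under a Goldstein-type notion is proved in [8]. Neither result determines the exponent in question.

Our contributions are the following.

- We give a randomized method (Algorithm 1) whose exponent of $1/\epsilon_H$ is below $\sqrt{2n}+1/2$ for every $\nu>0$. It is not told $\nu$ or $H_\nu$. We know of no earlier bound whose exponent is independent of $\nu$ and sublinear in $n$.
- We prove a lower bound for all randomized algorithms. Together with Algorithm 1 and (2), it shows that the optimal exponent is $\Theta(\min\{\sqrt n,1/\nu\})$.
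- We show that the optimal deterministic exponent is $\Theta(\min\{n,1/\nu\})$, and that its supremum over $\nu$ lies in $[n/2-1,\,n/2]$.

Section 2 fixes the setting. Section 3 presents the method, Section 4 states the lower bounds, and Section 5 contains the proofs. Two classical results that we use are stated in the Appendix.

## 2 Notation and assumptions

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|d\|_P=(d^TPd)^{1/2}$ for $P\succ0$. The closed ball of radius $\varrho$ about $z$ is $\mathbb B(z,\varrho)$, the volume of $S$ is $|S|$, and $t_+=\max\{t,0\}$. A half of a ball is its intersection with a closed half-space whose boundary passes through the center.

**Assumption 1.** The function $f$ is twice continuously differentiable, and for some $\nu\in(0,1]$ and $\Delta,U_H,H_\nu>0$:

(a) the set $\{x:f(x)\le f(x^0)\}$ is compact and $f(x^0)-\inf f\le\Delta$;

(b) $\|\nabla^2f(x)\|\le U_H$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le H_\nu\|x-y\|^\nu$ for all $x,y\in\mathbb R^n$.

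In [9] the bounds in (b) are needed only on or near the level set. We impose them globally because our method samples outside that set. Our lower bounds therefore apply to the setting of [9] as well.

Throughout, $\epsilon_g\in(0,1)$ and $0<\epsilon_H\le U_H$. A *query* at $x$ returns $(f(x),\nabla f(x),\nabla^2f(x))$, and only queries are counted. Let $\mathcal N_{\rm ran}$ be the least number of queries with which a randomized algorithm outputs an SOSP with probability at least $2/3$, for every $f$ satisfying Assumption 1. Define $\mathcal N_{\rm det}$ likewise for deterministic algorithms. With $n,\nu,H_\nu,U_H,\Delta,\epsilon_g$ fixed, the optimal exponents are
$$\alpha_{\rm ran}=\limsup_{\epsilon_H\downarrow0}\frac{\ln\mathcal N_{\rm ran}}{\ln(1/\epsilon_H)},\qquad\alpha_{\rm det}=\limsup_{\epsilon_H\downarrow0}\frac{\ln\mathcal N_{\rm det}}{\ln(1/\epsilon_H)} .$$

## 3 A randomized method for problem (1)

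Let $K$ be the least positive integer with $K(K+1)/2\ge n$. Then $K\le n$ and $K<\sqrt{2n}+1/2$.

The method rests on the fact that descent becomes easier when a convex quadratic is subtracted from the objective. We measure the amount subtracted by a determinant. With $\kappa\approx U_H/\epsilon_H$, descent is trivial once this determinant has grown by a factor $\kappa^n$.

At level $k$ of the recursion, the method draws about $\kappa^k$ random points, as in Aldous's local search [1]. The region below the best sampled value then has relative volume about $\kappa^{-k}$ or less. On so thin a region there is a convex function with small slope and Hessian determinant at least $\kappa^k$. The method does not know this function, so it takes random steps that make progress against all such functions at once. About $\kappa$ steps suffice, and each is computed at level $k-1$. Thus $K$ levels cost about $\kappa^K$ queries, while they multiply the determinant by $\kappa^{1+\dots+K}\ge\kappa^n$.

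For an integer $\ell\ge n+2$, define
$$p=\frac{\epsilon_H}{2\ell},\qquad\kappa=\frac{3U_H}{p},\qquad D_j=0.9^{\,\ell-j}\,\frac{\epsilon_g^2}{36\ell^4p}\quad(j\in\mathbb Z).$$
Let $s$ be the least integer with $0.9^{-s}\ge2\cdot10^4n^2\kappa$, and put
$$M=0.9^{-s},\qquad J=\lceil5n^2\ln(\ell M)\rceil .$$
Note that
$$2\cdot10^4n^2\kappa\le M\le150^2n^2\kappa,\qquad D_{j-s}=D_j/M.\tag{3}$$
For a pair $\omega=(w,B)$ consisting of a vector and a symmetric matrix, let
$$q_\omega(d)=w^Td+\tfrac\ell2\,d^TBd .$$

**Algorithm 1** (input: $x^0,\epsilon_g,\epsilon_H,U_H$).

Set $x=x^0$ and $\ell=n+2$. Repeatedly call $\mathrm{Descend}(f,x,pI,\ell,K)$.

- If the call returns $y$, set $x=y$.
- If any call aborts, discard all open calls, keep $x$, and double $\ell$.
- As soon as any queried point is an SOSP, output it and halt.

**Algorithm 2:** $\mathrm{Descend}(G,x,P,j,k)$.

Here $G-f$ is a known quadratic polynomial. Put $D=D_j$, and call a point $y$ *good* if $G(y)\le G(x)-D$. Query $x$.

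*Terminal case: $\|P\|\ge3U_H$ or $j\le s$.* Choose $d$ by the first rule that applies.

- (a) If $\|P\|\ge3U_H$, take an eigenvector of $P$ for its largest eigenvalue, with $\|d\|_P^2=4D$ and $\nabla G(x)^Td\le0$.
- (b) If $\|\nabla f(x)\|>\epsilon_g$, take $d=-\sqrt{D/U_H}\,\nabla G(x)/\|\nabla G(x)\|$.
- (c) Otherwise take an eigenvector of $\nabla^2f(x)$ for its smallest eigenvalue, normalized as in (a).

Query $x+d$. Return it if it is good, and abort otherwise.

*Recursive case.* Set
$$\hat G=G+\tfrac12\|\cdot-x\|_P^2,\qquad E=\{z:\|z-x\|_P\le2\sqrt D\},\qquad\beta=(880\ell)^{-n}\kappa^{-k},$$
$$\mathcal W=\{(w,B):\ \|w\|_{P^{-1}}\le\sqrt D/40,\ \ 0\preceq B\preceq2\kappa P,\ \ \det B\ge\kappa^k\det P\}.$$
Repeat the following *attempt*. As soon as one of the points $y^1$, $y^2$, $z+d_i$ below is good, return it.

1. Query $\lceil\ell/\beta\rceil$ independent uniform points of $E$. Let $y^1$ minimize $\hat G$ among these points and $x$, and set $a=\hat G(y^1)$.
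2. Compute $y^2=\mathrm{Descend}(\hat G,y^1,P,j-1,k)$.
3. Run $\ell$ walks. Each starts at $z=y^2$ and makes at most $\lceil2M\rceil$ moves, stopping earlier if $\hat G(z)>a-D/10$. A move is made as follows.
   - Set $\mathcal W_1=\mathcal W$. For $i=1,\dots,J$, let $\omega_i=(w_i,B_i)$ be the centroid of $\mathcal W_i$, and compute
   $$z+d_i=\mathrm{Descend}\big(\hat G-q_{\omega_i}(\cdot-z),\,z,\,P+B_i,\,j-s,\,k-1\big),$$
   $$\mathcal W_{i+1}=\{\omega\in\mathcal W_i:q_\omega(d_i)\le q_{\omega_i}(d_i)\}.$$
   - Choose a probability vector $\pi$ such that
   $$\sum_{i=1}^J\pi_i\big[\hat G(z+d_i)-\hat G(z)-q_\omega(d_i)\big]\le-\frac D{2M}\qquad\forall\omega\in\mathcal W.\tag{4}$$
   - Replace $z$ by $z+d_i$ with probability $\pi_i$.

The Hölder parameters enter the analysis only through
$$r=\Big(\frac{\epsilon_H}{2H_\nu}\Big)^{1/\nu},\qquad\Lambda=n+2+\ln\frac{U_H}{\epsilon_H}+\Big(\ln\frac{\epsilon_g}{\epsilon_Hr}\Big)_+ .$$
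The next two theorems are proved in Section 5.1.

**Theorem 1.** Under Assumption 1, Algorithm 1 is well defined and halts almost surely at an $(\epsilon_g,\epsilon_H)$-SOSP. For an absolute constant $C$, its expected number of queries is at most
$$\Lambda^{Cn}\Big(1+\frac{\Delta\epsilon_H}{\epsilon_g^2}\Big)\Big(\frac{U_H}{\epsilon_H}\Big)^{K}.\tag{5}$$

**Theorem 2.** Replace the random sample in Step 1 by the grid $E\cap(x+h\mathbb Z^n)$, where $h=\sqrt{D/(2nU_H)}$. Then, under Assumption 1, Step 3 is never reached. The resulting deterministic method satisfies (5) with $n/2$ in place of $K$.

**Remark 1.**

(i) For fixed problem data, $\Lambda=\mathcal O(\ln(1/\epsilon_H))$. Hence $\alpha_{\rm ran}\le K$, by Markov's inequality, and $\alpha_{\rm det}\le n/2$. The first bound improves the exponent in (2) for $n$ up to about $2/\nu^2$. For example, with $\nu=0.1$ and $n=100$ the exponent drops from $21$ to $14$.

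(ii) The proof uses only that $\nabla^2f$ varies by at most $\epsilon_H/2$ over distances at most $r$. So (5) holds for any modulus of continuity and is polylogarithmic in $1/r$. In comparison, the second term of (2) is of order $1/(\epsilon_Hr^2)$.

(iii) A Hessian can be formed from $n$ Hessian-vector products, so (5) also bounds the operation count used in [9]. Because of the factor $\Lambda^{Cn}$, we do not claim that the method is practical.

## 4 Lower complexity bounds for problem (1)

The following results are proved in Section 5.2. Their constants and thresholds do not depend on $\epsilon_g$.

**Theorem 3.** Let $k\ge1$ be an integer with $(k+1)(2k+1)\le n$. There is $c>0$ such that, for all sufficiently small $\epsilon_H$,
$$\mathcal N_{\rm ran}\ge c\,\epsilon_H^{-\frac{(2+\nu)k}{16+(k+11)\nu}} .$$

**Theorem 4.** Let $n\ge3$ and $0<\alpha<\big(\frac2{n-2}+\frac\nu{2+\nu}\big)^{-1}$. Then $\mathcal N_{\rm det}\ge\epsilon_H^{-\alpha}$ for all sufficiently small $\epsilon_H$.

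**Corollary 1.** For all $n\ge6$ and $\nu\in(0,1]$,
$$\tfrac1{56}\min\{\sqrt n,1/\nu\}\le\alpha_{\rm ran}\le3\min\{\sqrt n,1/\nu\},$$
$$\tfrac27\min\{n,1/\nu\}\le\alpha_{\rm det}\le3\min\{n,1/\nu\}.$$

**Remark 2.**

(i) For small $\nu$, the Newton-CG exponent has the optimal order among deterministic methods once $n\gtrsim1/\nu$. Among randomized methods this happens only once $n\gtrsim1/\nu^2$.

(ii) Letting $\nu\downarrow0$ in Theorems 3 and 4 gives
$$(1-o(1))\sqrt{n/128}\le\sup_\nu\alpha_{\rm ran}<\sqrt{2n}+\tfrac12,\qquad\frac n2-1\le\sup_\nu\alpha_{\rm det}\le\frac n2,$$
where $o(1)$ refers to $n\to\infty$. We do not determine the constant in front of $\sqrt n$.

## 5 Proof of the main results

We start with the convex function attached to a thin set. Using a solution of a Monge–Ampère equation as a test function for a random process is the idea behind Krylov's estimate [12, Chapter 2]. We obtain the solution from optimal transport and then smooth it.

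**Lemma 1.** Let $V,\sigma,\varrho>0$, and let $S$ be bounded and measurable with $0<|S|\le|\mathbb B(0,\varrho)|$. There is a convex, $V$-Lipschitz function $\phi\in C^2(\mathbb R^n)$ such that, with $Q(z)=\nabla^2\phi(z)/e$:

(i) $0\preceq Q(z)\preceq(V/\sigma)I$;

(ii) $\phi(z+d)\ge\phi(z)+\nabla\phi(z)^Td+\frac12d^TQ(z)d$ whenever $\|d\|\le\sigma$;

(iii) $\det Q(z)\ge(V/(11\varrho))^n$ whenever $S$ contains a half of $\mathbb B(z,2n\sigma)$.

*Proof.* Take $\phi_0$ from Theorem A in the Appendix. Let $\zeta$ be the probability density proportional to $e^{-\|y\|/\sigma}$, and set $\phi=\zeta*\phi_0$. This function is convex and $V$-Lipschitz. Its Hessian is the convolution of $\nabla\zeta$ with $\nabla\phi_0$, so it is continuous and has norm at most $V/\sigma$. This proves (i).

The distributional Hessian $D^2\phi_0$ is a positive semidefinite matrix-valued measure, and $\nabla^2\phi=\zeta*D^2\phi_0$. For $\|d\|\le\sigma$ we have $\zeta(y+d)\ge\zeta(y)/e$, and hence $\nabla^2\phi(z+d)\succeq Q(z)$. Taylor's formula gives (ii).

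The mean of $\|y\|$ under $\zeta$ is $n\sigma$. By Markov's inequality and symmetry, each half of $\mathbb B(0,2n\sigma)$ has mass at least $1/4$. The absolutely continuous part of $D^2\phi_0$ has the Alexandrov Hessian as its density. Since $\det^{1/n}$ is monotone and concave on positive semidefinite matrices, under the hypothesis of (iii) we get
$$\det(\nabla^2\phi(z))^{1/n}\ge\frac V\varrho\int_S\zeta(z-y)\,dy\ge\frac V{4\varrho}.$$
Now (iii) follows from $4e<11$. ∎

### 5.1 Proof of the main results in Section 3

Fix $\ell$. Call an input $(G,x,P,j,k)$ *admissible* if $1\le j\le\ell$, $0\le k\le K$, and, with $A=\nabla^2(G-f)$,
$$P\succeq pI,\qquad\|P\|D_j\le pD_\ell,\tag{6}$$
$$-\ell P\preceq A\preceq\tfrac{\epsilon_H}2I-jP,\tag{7}$$
$$\|\nabla G(x)-\nabla f(x)\|\le(\ell-j)\epsilon_g/(2\ell),\tag{8}$$
$$\det P\ge(3U_H)^n\kappa^{-k(k+1)/2}.\tag{9}$$
The input $(f,x,pI,\ell,K)$ is admissible, by the choice of $K$. If $k=0$, then (9) gives $\|P\|\ge3U_H$. So the recursive case occurs only for $k\ge1$. Also, (7) gives
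$$\nabla^2G\preceq\nabla^2G+P\preceq2U_HI.\tag{10}$$

The next lemma shows that admissibility is inherited and that returned points are not far away.

**Lemma 2.** A call with admissible input makes only calls with admissible input. If it returns $y$, then $y$ is good and $\|y-x\|_P\le30\sqrt{D}$.

*Proof.* We use induction on $j$. In the terminal case $\|d\|_P^2\le4D$, and there is nothing more to prove.

In the recursive case, each subcall starts at a point $z$ that is not good and satisfies $\hat G(z)\le a\le G(x)$. For any such point,
$$\|z-x\|_P^2=2(\hat G(z)-G(z))<2D.\tag{11}$$
Write the objective of the subcall as $\hat G-q_{(w,B)}(\cdot-z)$ and its index as $j'$. In Step 2 we have $(w,B)=0$ and $j'=j-1$. In Step 3 we have $(w,B)\in\mathcal W$ and $j'=j-s$. In both cases $1\le j'\le j-1$.

Conditions (6) and (9) are immediate in Step 2. In Step 3 they follow from
$$\|P+B\|D_{j-s}\le(1+2\kappa)\|P\|D/M\le\|P\|D,\qquad\det(P+B)\ge\kappa^k\det P .$$
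The new matrix in (7) is $A+P-\ell B$. It lies between $-\ell(P+B)$ and $\frac{\epsilon_H}2I-j'(P+B)$, as required.

The gradient difference in (8) changes by $(A+P)(z-x)-w$. We have $-\ell P\preceq A+P\preceq\frac{\epsilon_H}2I\preceq\ell P$. By (11) and (6), the change therefore has norm at most
$$\|P\|^{1/2}\big(2\ell+\tfrac1{40}\big)\sqrt D\le3\ell\sqrt{pD_\ell}=\frac{\epsilon_g}{2\ell}.$$
Thus every subcall is admissible.

Only good points are returned. Such a point is either $y^1\in E$ or the output of a subcall. In the second case, (11) and the induction hypothesis place it within $P$-distance $\sqrt{2D}+30\sqrt{0.9D}\le30\sqrt D$ of $x$. ∎

We next show that doubling $\ell$ soon removes all aborts. This is the only place where Hölder continuity is used.

**Lemma 3.** There is an absolute constant $C_0\ge1$ such that no admissible call aborts when $\ell\ge C_0\Lambda$.

*Proof.* By (3) and $\ell\ge n$, we have $D_s\le7500\cdot0.9^\ell\,U_H\epsilon_g^2/\epsilon_H^2$. Hence, for a suitable $C_0$ and all $\ell\ge C_0\Lambda$,
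$$D_s\le\min\{\epsilon_g^2/(16U_H),\ pr^2/4\}.\tag{12}$$

Under rule (a), (7) gives $d^T\nabla^2G\,d\le\frac32U_H\|d\|^2-\|d\|_P^2\le-2D$ everywhere. So $x+d$ is good.

Under rules (b) and (c) we have $j\le s$, and so $D\le D_s$. In (b), (8) gives $\|\nabla G(x)\|>\epsilon_g/2$. (This holds for every $\ell$, so the rule is always well defined.) By (10) and (12),
$$G(x+d)-G(x)\le-\tfrac{\epsilon_g}2\sqrt{D/U_H}+D\le-D .$$

In (c), the point $x$ is not an SOSP, so $\lambda_{\min}(\nabla^2f(x))<-\epsilon_H$. Moreover $\|d\|^2\le4D/p\le r^2$. Hence $d^T\nabla^2f\,d\le-\frac{\epsilon_H}2\|d\|^2$ on the segment from $x$ to $x+d$. By (7), $d^T\nabla^2G\,d\le-4D$ on that segment, and $x+d$ is good. ∎

The inner loop of Step 3 is the center-of-gravity method [13, 16]. The vector $\pi$ is an accuracy certificate in the spirit of [15].

**Lemma 4.** In an admissible call, a vector $\pi$ satisfying (4) exists.

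*Proof.* The set $\mathcal W$ is compact and convex. Since $k\le n$, the point $(0,\frac32\kappa P)$ is interior to it, and its dimension is $n(n+3)/2\le2n^2$.

Put $\eta=D/M$. By Lemma 2,
$$\hat G(z+d_i)-\hat G(z)-q_{\omega_i}(d_i)\le-\eta,\qquad\|d_i\|_P\le30\sqrt\eta.\tag{13}$$
In particular $d_i\ne0$, so $\omega\mapsto q_\omega(d_i)$ is a nonzero linear function. By (3), its oscillation over $\mathcal W$ is at most
$$(1.5\sqrt M+900\ell\kappa)\eta\le\ell M\eta/2 .$$

Let $\theta=1/(\ell M)$. Theorem B in the Appendix gives
$$|\mathcal W_{J+1}|\le(1-1/e)^J|\mathcal W|<\theta^{2n^2}|\mathcal W| .$$
Fix $\omega\in\mathcal W$. The set $(1-\theta)\omega+\theta\mathcal W\subset\mathcal W$ is too large to lie in $\mathcal W_{J+1}$. So it contains a point $\omega'$ with $q_{\omega'}(d_i)>q_{\omega_i}(d_i)$ for some $i$. The oscillation bound gives $q_\omega(d_i)\ge q_{\omega'}(d_i)-\eta/2$. With (13), this yields
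$$\min_i\big[\hat G(z+d_i)-\hat G(z)-q_\omega(d_i)\big]\le-\eta/2 .$$
The brackets are affine in $\omega$, so the minimax theorem provides $\pi$. ∎

We say that a call *ends* if it returns, or if a halt or an abort occurs while it is open. The following lemma is the main step.

**Lemma 5.** Every admissible call ends almost surely. In the recursive case, it ends during each attempt with conditional probability at least $1-1/(2\ell)$.

*Proof.* By induction on $j$, we may assume that all subcalls end almost surely. It then suffices to prove the second statement. Let $S=\{z\in E:\hat G(z)<a\}$.

*The set $S$ is thin.* Let $t_*$ be the least $t$ with $|E\cap\{\hat G\le t\}|\ge\beta|E|$. Then $|E\cap\{\hat G<t_*\}|\le\beta|E|$. With probability at least $1-(1-\beta)^{\ell/\beta}\ge1-e^{-\ell}$, some sample has value at most $t_*$. In that event $|S|\le\beta|E|$. We condition on an outcome of Steps 1 and 2 for which this holds and the call has not ended.

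*The set $S$ contains half balls.* Put $\sigma=30\sqrt{D/M}$. Let $z$ be a point that is not good and has $\hat G(z)\le a-D/10$. Every move starts from such a point. So does every walk, since $\hat G(y^2)\le a-0.9D$.

Suppose that $\|d\|_P\le2n\sigma$ and $\nabla\hat G(z)^Td\le0$. By (3), $2n\sigma\le\sqrt D/2$, so (11) gives $z+d\in E$. By (10) and (3),
$$\hat G(z+d)-\hat G(z)\le U_H(2n\sigma)^2/p=1200n^2\kappa D/M\le0.06D .$$
Hence $S$ contains a half of the $P$-ball of radius $2n\sigma$ about $z$. In particular $|S|>0$.

*The potential.* Pass to linear coordinates in which $P=I$. Apply Lemma 1 with $V=\sqrt D/40$ and $\varrho=2\sqrt D\beta^{1/n}$. For $z$ as above, let
$$\omega=(\nabla\phi(z),B),\qquad B=Q(z)/\ell .$$
Parts (i) and (iii) of that lemma give
$$0\preceq B\preceq\frac{\sqrt M}{1200\ell}I\preceq2\kappa I,\qquad\det B\ge(880\ell)^{-n}\beta^{-1}=\kappa^k .$$
So $\omega\in\mathcal W$. By (13) and part (ii), $\phi(z+d_i)-\phi(z)\ge q_\omega(d_i)$. Therefore (4) implies
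$$\sum_i\pi_i\,(\hat G-\phi)(z+d_i)\le(\hat G-\phi)(z)-\frac D{2M}.\tag{14}$$

*One walk.* Let $z_t$ be the position after $t$ moves, and define
$$X_t=\big[\hat G(z_t)-(a-D)\big]+\big[\max_E\phi-\phi(z_t)\big]+\frac{tD}{2M}.$$
If the call ends, set $X$ to zero from then on. If the walk stops, keep $X$ constant.

No position is good, so $\hat G(z_t)>G(x)-D\ge a-D$. By (11) and (13), every position lies in $E$. Hence $X_t\ge0$, and by (14) it is a supermartingale. The oscillation of $\phi$ on $E$ is at most $4V\sqrt D=D/10$, so $X_0\le0.2D$.

If the walk stops while the call is still open, then $\hat G(z_t)>a-D/10$ or $t\ge2M$. In either case $X_t\ge0.9D$. By Markov's inequality, this has probability at most $2/9$.

The attempt therefore finishes without ending the call with probability at most $e^{-\ell}+(2/9)^\ell$. This is at most $1/(2\ell)$, since $\ell\ge3$. ∎

*Proof of Theorem 1.* By Lemmas 2, 4 and 5, the algorithm is well defined. By Lemma 3, it uses only values $\ell\le2C_0\Lambda$. Fix one of them.

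Let $\mathsf C_k(j)$ be the supremum of the expected number of queries over admissible calls with indices $j,k$, and let $\mathsf C_k=\max_j\mathsf C_k(j)$. A terminal call costs at most $2$, so $\mathsf C_0\le2$. For $k\ge1$ and $j>s$, Lemma 5 gives
$$\mathsf C_k(j)\le\Big(1-\frac1{2\ell}\Big)^{-1}\Big(1+\lceil\ell/\beta\rceil+\mathsf C_k(j-1)+\ell\lceil2M\rceil J\,\mathsf C_{k-1}\Big).$$
We iterate in $j$ and use $(1-\frac1{2\ell})^{-\ell}\le2$. This yields
$$\mathsf C_k\le2\ell\big(2+\lceil\ell/\beta\rceil+\ell\lceil2M\rceil J\,\mathsf C_{k-1}\big)\le\Lambda^{\mathcal O(n)}\kappa^k+\Lambda^{\mathcal O(1)}\kappa\,\mathsf C_{k-1},$$
with absolute implied constants. Since $K\le n$ and $\kappa=6\ell U_H/\epsilon_H$, we obtain
$$\mathsf C_K\le\Lambda^{\mathcal O(n)}(U_H/\epsilon_H)^K .$$

Each outermost call that returns lowers $f$ by at least $D_\ell=\epsilon_g^2/(18\ell^3\epsilon_H)$. So at most $1+\Delta/D_\ell$ outermost calls use this value of $\ell$. Summing over the values of $\ell$ gives (5). In particular, the algorithm halts almost surely, and it can halt only at an SOSP. ∎

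*Proof of Theorem 2.* Steps 1 and 2 keep $P=pI$, and Lemmas 2 and 3 remain valid. Suppose that $y^2$ is computed and is not good. Then (11) holds for $y^2$. A grid cube containing $y^2$ has $P$-diameter $\sqrt{pD/(2U_H)}\le\sqrt D/2$, so it lies in $E$. One of its vertices $v$ satisfies $\nabla\hat G(y^2)^T(v-y^2)\le0$. By (10),
$$a\le\hat G(v)\le\hat G(y^2)+U_Hnh^2\le a-0.9D+0.5D,$$
which is impossible. Hence Step 3 is never reached.

Each outermost call thus queries at most $\ell$ grids and at most $\ell+1$ other points. Each grid has at most $(1+4\sqrt{2nU_H/p})^n\le\Lambda^{\mathcal O(n)}(U_H/\epsilon_H)^{n/2}$ points. The outermost calls are counted as before. ∎

### 5.2 Proof of the main results in Section 4

Symbols introduced in this subsection are independent of those in Algorithm 2. The constants $c,C>0$ may change from line to line. They depend only on $n,\nu,H_\nu,U_H,\Delta$ and on $k$ or $\alpha$. Both constructions use the following observation.

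**Lemma 6.** Let $f_0\in C^3(\mathbb R^n)$ satisfy
$$\sup f_0-\inf f_0\le\Delta,\qquad\|\nabla^2f_0\|\le L,\qquad\|\nabla^3f_0\|\le L/\varrho,$$
where $L\le U_H/2$ and $L\varrho^{-\nu}\le H_\nu/4$. If $\epsilon_H$ is below a threshold depending only on $U_H$ and $H_\nu$, then
$$f=f_0+\epsilon_H\sqrt{1+\|\cdot-x^0\|^2}$$
satisfies Assumption 1. No point with $\lambda_{\min}(\nabla^2f_0)\le-3\epsilon_H$ is an SOSP of $f$.

*Proof.* The Hessians of $f_0$ at two points at distance $t$ differ by at most $\min\{2L,Lt/\varrho\}\le2L(t/\varrho)^\nu$. The added term is coercive and is minimized at $x^0$. Its Hessian lies between $0$ and $\epsilon_HI$, and its third derivative is $\mathcal O(\epsilon_H)$. All the claims follow. ∎

The added term is known, so a query to $f$ is equivalent to a query to $f_0$.

For Theorem 3 we first build a random function on a lattice. It hides a chain of keys that must be discovered in order. The principle is that of the chain constructions in [5]. Nested hard instances also appear, for first-order points, in [18, 20].

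Let $m=2k+1$, $N\ge3$, $\lambda=2N+1$ and $\mathbb T=(\mathbb Z/N\mathbb Z)^m$. Using representatives in $\{0,\dots,N-1\}$, define
$$\varphi(v)=\frac1{mN^2}\sum_{i=1}^mv_i(N-v_i)\in[0,1],\qquad v\in\mathbb T .$$
If $v_i\ne0$, the second difference of $\varphi$ at $v$ in coordinate $i$ equals $-2/(mN^2)$.

An *instance of level $j$* is a function of $j+1$ blocks $(z^0,\dots,z^j)\in\mathbb T^{j+1}$ with values in $[0,\lambda^j]$, together with an ordered list of *keys*. Each key is an element of $\mathbb T$ attached to a block. A point *matches* a key if its component in that block equals the key.

An instance of level $0$ has one uniform key $a$, attached to block $0$, and equals $\lambda^{-1}\varphi(z^0-a)$.

For $j\ge1$, take uniform keys $a_0,\dots,a_N$ attached to block $j$, and instances $h_1,\dots,h_N$ of level $j-1$, all independent. Let $b_t$ be the last key of $h_t$, which is attached to block $j-1$. Order the keys as
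$$a_0,\ \text{keys of }h_1,\ a_1,\ \text{keys of }h_2,\ \dots,\ \text{keys of }h_N,\ a_N .$$
Define $2N+1$ layers, where $t=1,\dots,N$:

| layer | set | profile |
|---|---|---|
| $0$ | all points | $\lambda^{j-1}\varphi(z^j-a_0)$ |
| $2t-1$ | $\{z^j=a_{t-1}\}$ | $h_t(z^0,\dots,z^{j-1})$ |
| $2t$ | $\{z^{j-1}=b_t\}$ | $\lambda^{j-1}\varphi(z^j-a_t)$ |

Let $F_u$ be $(2N-u)\lambda^{j-1}$ plus the profile of layer $u$. The profiles take values in $[0,\lambda^{j-1}]$, so $\lambda^j\ge F_0\ge\dots\ge F_{2N}\ge0$. The value of the instance at $z$ is $F_u(z)$, where $u$ is the last layer containing $z$. In particular, the instance is at most $F_u$ throughout layer $u$.

Let $h$ be an instance of level $k$, viewed as a periodic function on $\mathbb Z^{n'}$, where $n'=(k+1)m\le n$. Its keys $\xi_1,\dots,\xi_T$ are independent and uniform. The number of keys obeys $T_0=1$ and $T_j=N+1+NT_{j-1}$, so $N^k\le T\le\lambda^k$.

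For a coordinate $i$ in block $j$, put
$$c_i=\frac{\lambda^{j-1}}{mN^2},\qquad h^{[i]}(z)=h(z+e_i)-2h(z)+h(z-e_i).$$
Also put $\delta=1/(8nmN^2\lambda^2)$.

**Lemma 7.**

(i) If $z$ does not match $\xi_T$, then $h^{[i]}(z)\le-2c_i$ for some $i$.

(ii) Changing only coordinate $i$ changes $h$ by at most $c_i/(8n\delta)$.

(iii) If $z$ matches none of $\xi_t,\dots,\xi_T$, then $h(z)$ is given by a fixed function of $z$ and $\xi_1,\dots,\xi_t$.

*Proof.* Each part is proved by induction on the level $j$. Level $0$ is immediate.

(i) Suppose that $z^j\ne a_N$, and let $u$ be the last layer containing $z$. If $u=2t$ with $t\ge0$, then $z^j\ne a_t$. So $F_u$ has the required second difference in some coordinate of block $j$. If $u=2t-1$, then $z^{j-1}\ne b_t$. The induction hypothesis then gives such a coordinate in a block below $j$. In both cases $z\pm e_i$ lie in layer $u$. The instance is at most $F_u$ at these two points and equals $F_u$ at $z$, which proves the claim.

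(ii) If $i$ lies in block $j'$, the asserted bound equals $\lambda^{j'+1}$. For $j'\ge j-1$ it follows from the range $[0,\lambda^j]$. For $j'\le j-2$ the last layer does not change, and the induction hypothesis applies.

(iii) Let $I$ be the set of indices of the keys matched by $z$. We claim that the value at $z$ has the form $\text{const}+\lambda^{j'-1}\varphi(z^{j'}-\xi_v)$. Here the constant, $j'$ and $v$ depend only on $I$, and either $v=1$ or $v-1\in I$.

Indeed, $I$ determines the last layer. Layer $0$ uses the first key. Layer $2t$ uses $a_t$, which follows the matched key $b_t$. In layer $2t-1$ we apply the induction hypothesis to $h_t$, whose first key follows the matched key $a_{t-1}$.

If $I\subset\{1,\dots,t-1\}$, then $v\le t$, and $I$ can be read off from $z$ and $\xi_1,\dots,\xi_{t-1}$. ∎

We now interpolate $h$ without losing its negative curvature. Fix a smooth even probability density supported in $[-1,1]$, and let $\rho$ be its rescaling to $[-\delta,\delta]$. Let $b=\rho*(1-|\cdot|)_+$. Let $\chi$ be the convolution of $\rho$ with the $1$-periodic function equal to $t(1-t)/2$ on $[0,1]$. Then
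$$\sum_{l\in\mathbb Z}b(t-l)=1,\qquad b''(t)=\rho(t+1)-2\rho(t)+\rho(t-1),\qquad\chi''(t)=\sum_{l\in\mathbb Z}\rho(t-l)-1.\tag{15}$$
Define
$$g(y)=\sum_{z\in\mathbb Z^{n'}}h(z)\prod_ib(y_i-z_i)+\sum_ic_i\chi(y_i).$$
Note that $0\le g\le2\lambda^k$.

**Lemma 8.** Let $z$ be a lattice point nearest to $y$.

(i) Near $y$, the function $g$ depends only on the values of $h$ on $z+\{-1,0,1\}^{n'}$.

(ii) If $z$ does not match $\xi_T$, then $\partial_i^2g(y)\le-c_i$ for some $i$.

(iii) For $l\in\{2,3\}$, $|\partial_{i_1}\cdots\partial_{i_l}g|\le C\delta^{-l}\min_uc_{i_u}$.

*Proof.* Part (i) holds because $b$ vanishes outside $[-1-\delta,1+\delta]$.

For (ii), the identities (15) give
$$\partial_i^2g(y)=\rho(y_i-z_i)\,(\bar h_i+c_i)-c_i .$$
Here $\bar h_i$ is the average of $h^{[i]}(z')$ over the points $z'$ with $z_i'=z_i$, with weights $\prod_{u\ne i}b(y_u-z_u')$.

If $|y_i-z_i|\ge\delta$ for some $i$, then $\partial_i^2g(y)=-c_i$. Otherwise, take $i$ from Lemma 7(i). Since $b\ge1-2\delta$ on $[-\delta,\delta]$, the points $z'\ne z$ have total weight at most $2n\delta\le1/4$. By Lemma 7(ii), $|h^{[i]}|\le c_i/(4n\delta)$. Hence $\bar h_i\le-\frac32c_i+\frac12c_i=-c_i$, which proves (ii).

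For (iii), let $i$ be a differentiated coordinate with the smallest $c_i$. By the first identity in (15), we may subtract from $h$ its value at $z_i=0$ without changing the derivative. The remaining values are bounded by $c_i/\delta$, by Lemma 7(ii). The claim now follows from $|b^{(u)}|,|\chi^{(u)}|\le C\delta^{1-u}$ for $u=1,2,3$. ∎

*Proof of Theorem 3.* Put $\mu=\Delta/(2\lambda^k)$ and $w_i=\sqrt{\mu c_i/(3\epsilon_H)}$, and define
$$f_0(x)=\mu\,g(x_1/w_1,\dots,x_{n'}/w_{n'}).$$
By Lemma 8(iii), the derivative bounds of Lemma 6 hold with
$$L=C\epsilon_H\delta^{-2}\le C\epsilon_HN^8,\qquad\varrho=\delta\min_iw_i\ge c\,\epsilon_H^{-1/2}N^{-(k+11)/2}.$$
Consequently,
$$(L\varrho^{-\nu})^2\le C\epsilon_H^{2+\nu}N^{16+(k+11)\nu}.$$
Take $N=\lfloor c_0\,\epsilon_H^{-(2+\nu)/(16+(k+11)\nu)}\rfloor$, with $c_0>0$ so small that $L\varrho^{-\nu}\le H_\nu/4$. As $\epsilon_H\downarrow0$, we have $N\to\infty$. We also have $L\to0$, because $8(2+\nu)<16+(k+11)\nu$. So Lemma 6 applies. By Lemma 8(ii), after rescaling and rounding to a nearest lattice point, every SOSP of $f$ matches $\xi_T$.

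Consider an algorithm that makes at most $3^{-n}T-1$ queries, and fix its random seed. By Lemma 8(i), it can be simulated with at most $T$ evaluations of $h$, the last one at the rounding of its output.

Say that evaluation number $t$ *jumps* if its point matches one of $\xi_t,\dots,\xi_T$. Success requires a jump. By Lemma 7(iii), if no earlier evaluation has jumped, the $t$th point equals a fixed function of $\xi_1,\dots,\xi_{t-1}$. The first jump therefore occurs at $t$ with probability at most $TN^{-m}$. So the success probability is at most
$$T^2N^{-m}\le9^k/N<2/3$$
for small $\epsilon_H$. Averaging over the seed, we find a choice of keys on which the algorithm succeeds with probability below $2/3$. Thus $\mathcal N_{\rm ran}\ge3^{-n}N^k-1$. ∎

For Theorem 4 we use a resisting oracle. It steadily lowers the function away from the points already queried, while keeping it superharmonic.

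Fix $\gamma\in(0,n-2)$, an integer $T\ge2$, and points $y^0,\dots,y^{T-1}$. For $\tau\in[0,T]$ and $y\in\mathbb R^n$, set
$$a_i=(\tau-i)_+,\qquad R_i=1+a_i+\|y-y^i\|^2,\qquad v_i=(2a_i/R_i)^{\gamma/2},\qquad u=\sum_iv_i .$$
With $\psi(t)=(1-t)_+^4$, define
$$g(y)=-\int_0^T\psi(u(\tau,y))\,d\tau .$$
Then $g\in C^3$ and $-T\le g\le0$. Each $v_i$ is continuous and nondecreasing in $\tau$.

**Lemma 9.** With constants depending only on $n$ and $\gamma$:

(i) the value, gradient and Hessian of $g$ at $y^t$ depend only on $y^0,\dots,y^t$;

(ii) $\|\nabla^2g\|\le C\ln T$ and $\|\nabla^3g\|\le C$;

(iii) $\operatorname{tr}\nabla^2g(y^t)\le-cT^{-2/\gamma}$ for every $t$.

*Proof.* (i) For $\tau\ge t+1$ we have $u(\tau,y^t)\ge v_t(\tau,y^t)\ge1$, so $\psi$, $\psi'$ and $\psi''$ vanish there. For $\tau\le t+1$, the terms $v_i$ with $i>t$ are identically zero.

(ii) Direct differentiation gives $\|\nabla^lv_i\|\le Cv_i(1+a_i)^{-l/2}$ for $l\le3$. Where $u\le1$, the chain rule and Hölder's inequality with the weights $v_i$ then give
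$$\|\nabla^l\psi(u)\|\le C\sum_iv_i(1+a_i)^{-l/2}.$$
Where $u>1$, the left side is zero.

Fix $y$, and let $\tau_*$ be the largest $\tau\le T$ with $u(\tau,y)\le1$. By monotonicity of the $v_i$,
$$\|\nabla^lg(y)\|\le C\sum_iv_i(\tau_*,y)\int_0^T(1+a)^{-l/2}da\le C\int_0^T(1+a)^{-l/2}da .$$
Taking $l=2$ and $l=3$ proves (ii).

(iii) A computation gives
$$-\operatorname{tr}\nabla^2v_i=\frac{\gamma v_i}{R_i}\Big(n-(\gamma+2)\frac{\|y-y^i\|^2}{R_i}\Big)\ge\gamma(n-2-\gamma)\frac{v_i}{R_i}.$$
Fix $y=y^t$. Since $u(0,y)=0$ and $u(T,y)\ge1$, there is $\tau_1$ with $u(\tau_1,y)=1/2$. We have $\psi''\ge0$ and $\psi'\le0$ everywhere, and $\psi'\le-1/2$ on $[0,1/2]$. Hence
$$-\operatorname{tr}\nabla^2g(y)\ge c\sum_i\int_0^{\tau_1}\frac{v_i}{R_i}\,d\tau .$$

For $i<\tau_1$, on the second half of the interval $[i,\tau_1]$, the ratio $v_i/R_i$ is at least $2^{-\gamma/2}$ times its value at $\tau_1$. Evaluating all quantities at $\tau_1$, we get
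$$-\operatorname{tr}\nabla^2g(y)\ge c\sum_i\frac{a_iv_i}{R_i}=\frac c2\sum_iv_i^{1+2/\gamma}.$$
There are $T$ terms and $\sum_iv_i=1/2$. By convexity, the last sum is at least $2^{-1-2/\gamma}T^{-2/\gamma}$. ∎

*Proof of Theorem 4.* Choose $\gamma<n-2$ with $\alpha\big(\frac2\gamma+\frac\nu{2+\nu}\big)<1$. Let
$$T=\lceil\epsilon_H^{-\alpha}\rceil+1,\qquad w=(C_1\ln T/T)^{1/(2+\nu)},\qquad f_0(x)=\frac\Delta T\,g(x/w).$$
By Lemma 9(ii), the derivative bounds of Lemma 6 hold with $\varrho=w$ and $L=C\ln T/(Tw^2)=Cw^\nu/C_1$. So that lemma applies for a large constant $C_1$ and all small $\epsilon_H$, whatever the points $y^t$ are.

Run a deterministic algorithm that makes at most $T-1$ queries, and regard its output as one more query. Let its successive queries be $wy^0,wy^1,\dots$, repeating the last one if necessary. By Lemma 9(i), each query can be answered when it is made, and all the answers agree with the final function.

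By Lemma 9(iii), at each of these points
$$\lambda_{\min}(\nabla^2f_0)\le-\frac{c\,T^{-2/\gamma}}{Tw^2}\le-\frac{c\,T^{-2/\gamma-\nu/(2+\nu)}}{\ln T}\le-3\epsilon_H$$
once $\epsilon_H$ is small. So the output is not an SOSP. ∎

*Proof of Corollary 1.* In [9, Algorithm 1], replace the Lanczos oracle by an exact eigenvalue computation. The method is then deterministic. By the step length bounds in [9], its line searches add at most a logarithmic factor to (2). Hence $\alpha_{\rm ran}\le\alpha_{\rm det}\le1+2/\nu\le3/\nu$. Together with Remark 1(i), this gives both upper bounds.

For the randomized lower bound, take the largest $k$ allowed in Theorem 3. Then $n<(k+2)(2k+3)\le15k^2$, so $k\ge\sqrt n/4$. Therefore
$$\alpha_{\rm ran}\ge\frac{2k}{27+k\nu}\ge\frac1{14}\min\{k,1/\nu\}\ge\frac1{56}\min\{\sqrt n,1/\nu\}.$$
For $n\ge6$, Theorem 4 gives $\alpha_{\rm det}\ge(3/n+\nu/2)^{-1}\ge\frac27\min\{n,1/\nu\}$. ∎

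## References

1. D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.* 11, 1983.
2. Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. *COLT*, 2020.
3. Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44, 1991.
4. S. Bubeck and D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.
5. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
6. C. Cartis, N. I. M. Gould, and Ph. L. Toint. Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints. *SIAM J. Optim.* 30, 2020.
7. B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1960.
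8. J. Guan and A. M.-C. So. On the hardness of deterministic second-order optimization of functions with Lipschitz gradients. arXiv:2607.24120.
9. C. He, H. Huang, and Z. Lu. Newton-CG methods for nonconvex unconstrained optimization with Hölder continuous Hessian. arXiv preprint, 2023, revised 2025.
10. A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *Math. Program.* 213, 2025.
11. A. Kontogiannis, V. Pollatos, S. Kanellopoulos, P. Mertikopoulos, A. Pagourtzis, and I. Panageas. The computational complexity of finding second-order stationary points. *ICML*, 2024.
12. N. V. Krylov. *Controlled Diffusion Processes*. Springer, 1980.
13. A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.* 6, 1965.
14. R. J. McCann. A convexity principle for interacting gases. *Adv. Math.* 128, 1997.
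15. A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35, 2010.
16. D. J. Newman. Location of the maximum on unimodal surfaces. *J. ACM* 12, 1965.
17. Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.* 108, 2006.
18. W. Ou, A. Paudice, and X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
19. C. W. Royer, M. O'Neill, and S. J. Wright. A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. *Math. Program.* 180, 2020.
20. Y. Sun and C. Bao. Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.46252.
21. S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.* 3, 1993.
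22. C. Villani. *Topics in Optimal Transportation*. AMS, 2003.
23. Z. Zeng, J. Zhang, and C. He. Adaptive Newton-CG methods with global and local analysis for unconstrained optimization with Hölder continuous Hessian. arXiv:2604.02763.
24. H. Zhou, C. Liu, and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

## Appendix: Two classical results

**Theorem A** (Brenier [3], McCann [14]; see [22, Theorems 2.12 and 4.8]). Let $S\subset\mathbb R^n$ be bounded and measurable with $|S|>0$, and let $V>0$. There is a convex function $\phi_0$ whose gradient maps the uniform distribution on $S$ to the uniform distribution on $\mathbb B(0,V)$. For any such function, the Alexandrov Hessian has determinant $|\mathbb B(0,V)|/|S|$ almost everywhere on $S$.

We may take $\phi_0$ finite and $V$-Lipschitz on $\mathbb R^n$. To do so, replace it by the supremum of its affine minorants with slope in $\mathbb B(0,V)$. This leaves its gradient unchanged almost everywhere on $S$.

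**Theorem B** (Grünbaum [7]). A hyperplane through the centroid of a convex body leaves at most a fraction $1-1/e$ of its volume on each side.
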